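# The Shortest Window for Locally Self-Normalized Change-Point Tests Under a Strong Invariance Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally self-normalized test of Cheng and Chan is consistent once a single change in mean is separated from the others by a fixed fraction of the sample. We determine how far this guarantee can be improved by any test. The change is isolated by $d=o(n)$ observations, and the mean is arbitrary elsewhere. Errors are controlled uniformly over stationary noises with unknown long-run variance $\sigma^2$ whose interval sums lie within $\sigma\eta$ of Brownian increments, where $\eta^2\gg\log n$. Let $a$ be the limit of $\pi^2d/\{\eta^2\log(n/d)\}$. If $a<1$, no test asymptotically beats guessing, at any signal-to-noise ratio. If $a>1$, we give the exact detection boundary by a variational formula. Its ratio to the known-variance boundary is of order $(a-1)^{-2}$ as $a\downarrow1$, and exceeds one by order $a^{-1/3}$ as $a\to\infty$. A self-normalizer built from block widths attains the optimal order for every $a>1$, whereas the statistics of Cheng and Chan do not.

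## 1 Introduction

A test for change points (CPs) in a time series must deal with the long-run variance (LRV), which is hard to estimate when the mean may move. Self-normalization cancels the LRV instead of estimating it (Lobato, 2001; Shao and Zhang, 2010). Zhang and Lavitas (2018), Zhao et al. (2022) and Cheng and Chan (2022) extended it to multiple CPs.

The consistency theorem for the locally self-normalized (LSN) test of Cheng and Chan has an unusual form. It asks for just one CP at distance more than $\epsilon n$ from its neighbors, and imposes nothing on the spacing or size of the others. The trimming fraction $\epsilon$ is fixed. We ask how fast it may shrink, and how large the isolated change must then be.

Shrinking windows are standard for moving sum (MOSUM) statistics with a known or consistently estimated LRV. If the partial sums have a Brownian approximation with error $\eta$, the half-window $d$ is taken to be of larger order than $\eta^2\log(n/d)$ or $\eta^2\log n$ (Eichinger and Kirch, 2018; Kirch and Klein, 2021; Cho and Kirch, 2022). These conditions are sufficient ones. Köhne and Mies (2025) dispense with a minimal window under sub-Gaussian assumptions.

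The lower bounds used as benchmarks in this literature are for independent Gaussian noise (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005; Verzelen et al., 2023), so they do not involve $\eta$. Closest in spirit to our work is Müller (2007). He showed that consistent LRV estimation is not robust over all noises obeying a functional central limit theorem.

We solve the minimax problem for one isolated change with an otherwise arbitrary mean. The noise is any stationary sequence with unknown LRV and approximation error $\eta$, where $\eta^2\gg\log n$. There are three findings.

1. There is a sharp critical window, $d\sim\pi^{-2}\eta^2\log(n/d)$. A constant factor below it, every test fails at every signal-to-noise ratio. A constant factor above it, a simple self-normalized scan attains the Gaussian detection rate.
2. Above the critical window we identify the exact detection constant, and its order at both ends of the range. It equals the Gaussian constant exactly in the regime $d\gg\eta^2\log(n/d)$.
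3. The LSN statistic misses the optimal rate, even for independent Gaussian noise. It loses at least a logarithmic factor when its scores are maximized, and a polynomial factor in $n/d$ when they are averaged.

To our knowledge, neither the threshold nor the boundary was known.

Section 2 reviews the LSN statistic and states the problem. Section 3 finds the critical window, and Section 4 the exact boundary. Section 5 compares methods and discusses the scope of the results. All proofs are in the appendices.

## 2 Local self-normalization and the testing problem

Let $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$, with deterministic $\mu_i$. Write $S_x$ for the linearly interpolated partial sums of a sequence $x$. For a center $k$ and a half-length $m$, the local contrast and self-normalizer of Cheng and Chan (2022) are
$$
L(k,m)=\frac{2S_X(k)-S_X(k-m)-S_X(k+m)}{\sqrt{8m}},\qquad V(k,m)=\frac1{4m^2}\sum_{i=k-m}^{k+m}r_{k,m}(i)^2 .
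$$
Here $r_{k,m}$ is $S_X$ minus its linear interpolant through $k-m$, $k$ and $k+m$.

Put $T(k,m)=L(k,m)^2/V(k,m)$ and $d=\lfloor\epsilon n\rfloor+1$. The score at $k$ is the maximum of $T(k,m)$ over the windows in the sample with $m\ge d$. Let $T_n^{\rm mean}$ and $T_n^{\max}$ be the mean and the maximum of the scores over $d\le k\le n-d$. Both belong to the framework of Cheng and Chan, who recommend the mean.

Their theory assumes a stationary noise that obeys the invariance principle. To let $\epsilon\to0$, we attach a rate to this assumption. Fix sequences $\eta=\eta_n>0$ and $\gamma_n\ge0$.

**Definition 1 (Noise class).** The class $\mathcal N_n(\sigma)$ consists of the centered, square-integrable, strictly stationary sequences with LRV $\lim_k\operatorname{Var}\{S_Z(k)\}/k=\sigma^2>0$ that can be coupled with a standard Brownian motion $W$ so that
$$
\mathsf P\Big(\max_{0\le j<k\le n}\Big|\sum_{i=j+1}^kZ_i-\sigma\{W(k)-W(j)\}\Big|>\sigma\eta\Big)\le\gamma_n .
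$$

Each noise allowed by their invariance assumption lies in this class for some $\eta=o(\sqrt n)$ and $\gamma_n\to0$. With $p>2$ moments and sufficiently weak dependence one may take $\eta=n^{1/p}$ (Berkes et al., 2014).

**Definition 2 (Isolated change).** A CP $k\in[d,n-d]$ is *$d$-isolated* if $\mu$ is constant on $(k-d,k]$ and on $(k,k+d]$. Its *energy* is $d\Delta^2/(4\sigma^2)$, where $\Delta=\mu_{k+1}-\mu_k$.

Under both hypotheses, the noise lies in $\mathcal N_n(\sigma)$ for some unknown $\sigma$. Under $H_0$ the mean is constant. Under $H_1(\mathcal E)$ it has a $d$-isolated CP of energy at least $\mathcal E$ and is otherwise arbitrary. The risk of a possibly randomized test $\phi$ and the minimax risk are
$$
R_n(\phi,\mathcal E)=\sup_{H_0}\mathsf E\phi+\sup_{H_1(\mathcal E)}\mathsf E(1-\phi),\qquad R_n^*(\mathcal E)=\inf_\phi R_n(\phi,\mathcal E).
$$
Thus $R_n^*\to1$ means that the worst-case power of any test is asymptotically at most its size.

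**Assumption 1.** As $n\to\infty$, we have $\gamma_n\to0$, $\eta^2/\log n\to\infty$, and
$$
\ell:=\log(n/d)\to\infty,\qquad \frac{\pi^2d}{\eta^2\ell}\to a\in[0,\infty].
$$

## 3 The critical window

**Theorem 1 (No power below the critical window).** *Suppose Assumption 1 holds with $a<1$. Then $R_n^*(\mathcal E_n)\to1$ for every positive sequence $\mathcal E_n$. This remains true if the alternative is restricted to independent Gaussian noise and to means whose CPs are all at least $h=\lfloor\min\{d,\eta^2/(8\log n)\}\rfloor$ apart.*

The reason is that a Brownian path has unusually straight stretches, a phenomenon studied by Csörgő and Révész (1979). When $a<1$, some stretch of length $2d$ fits inside the approximation error. An admissible noise can then display a clean jump there.

This suggests normalizing by straightness. For a continuous function $f$ on a compact interval, let $\operatorname{osc}f=\max f-\min f$, and define the *width*
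$$
w(f)=\min_{c\in\mathbb R}\operatorname{osc}\{f(u)-cu\}.
$$
This is a seminorm that vanishes on affine functions.

Given a block length $b>0$ and an integer $K$, define for integers $K\le j\le n/b-K$
$$
D_j=\frac{S_X(jb+Kb)-2S_X(jb)+S_X(jb-Kb)}{\sqrt{2Kb}}. \tag{1}
$$
Window $j$ consists of the $2K$ blocks $[ib,(i+1)b]$ with $j-K\le i<j+K$.

Fix $\kappa\in(0,1)$, and take $K=\lceil\kappa\ell\rceil$ and $b=d/(K+1)$. Compute $w(S_X)^2/b$ on each block of window $j$. Let $\widehat V_j$ be the $\lceil2(1-\kappa)K\rceil$th smallest of these values. The *width-normalized test* is
$$
\phi_n^{(\kappa)}=\mathbb 1\{D_j^2>3\kappa^{-2}\ell\,\widehat V_j\text{ for some }j\}.
$$

**Theorem 2 (Optimal rate above the critical window).** *Suppose Assumption 1 holds with $a>1$. There is $\kappa_0(a)>0$ such that, for each $0<\kappa\le\kappa_0(a)$, we have $R_n(\phi_n^{(\kappa)},C\ell)\to0$ for some constant $C=C(a,\kappa)$.*

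**Remark 1 (Smallest trimming).** If $\eta=n^{1/p}$ with $p>2$, the critical trimming fraction is
$$
\epsilon_n^*=\pi^{-2}(1-2/p)\,n^{2/p-1}\log n .
$$

**Remark 2 (The normalizer).** The test is invariant to location and scale. It does not use $\eta$, apart from the requirement that $\kappa$ be small enough. Hong et al. (2024) proposed self-normalizing by an adjusted range. Here the width gives the sharp constant $\pi^{-2}$, and using order $\ell$ blocks per window gives the rate $\ell$.

## 4 Exact detection boundary

Let $\mathbb W$ denote Wiener measure on the time interval in question. For a random continuous path $Y$ starting at zero, let $\mathrm{KL}(Y)$ be the relative entropy of its law with respect to $\mathbb W$. For $s\in[0,1]$ and $t>0$, define
$$
H_t(s)=\inf\{\mathrm{KL}(Y):\ w(Y-sB)\le1+s\text{ almost surely}\}. \tag{2}
$$
The infimum is over all pairs $(Y,B)$ on $[0,t]$ in which $B$ is a standard Brownian motion. We call a pair satisfying the constraint *feasible*.

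Feasibility passes to subintervals, and relative entropy with respect to a product measure is superadditive. Hence $H_t(s)$ is nonnegative and superadditive in $t$, and we may define
$$
I(s)=\frac2{\pi^2}\lim_{t\to\infty}\frac{H_t(s)}t=\frac2{\pi^2}\sup_{t>0}\frac{H_t(s)}t,\qquad \rho^*(a)=\sup_{0<s\le1}\frac{1-aI(s)}{s^2}. \tag{3}
$$
Set $\rho^*(\infty)=1$.

**Theorem 3 (Exact boundary).** *Suppose Assumption 1 holds with $a\in(1,\infty]$, and fix $\rho>0$.*

*(i) If $\rho>\rho^*(a)$, then $R_n^*(\rho\ell)\to0$.*

*(ii) If $\rho<\rho^*(a)$, then $R_n^*(\rho\ell)\to1$.*

*If instead $a=1$, then $R_n^*(\rho\ell)\to1$ for every $\rho$.*

To interpret (3), compare a null with LRV $1$ and an alternative with LRV $s^2$. To imitate the alternative on one window, the Brownian motion of the null must follow $sB$ within the combined tolerance $(1+s)\eta$. This costs $aI(s)\ell$ in log-probability, and imitating the jump costs a further $\rho s^2\ell$. There are about $e^\ell$ windows, so imitation succeeds if $aI(s)+\rho s^2<1$ for some $s$.

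We have no closed form for $I$, but we determine its order at both ends.

**Proposition 1 (Rate function).** *There is an absolute constant $c>0$ such that, for all $s\in[0,1]$,*
$$
c(1-s)^4\le I(s)\le\frac{(1-s)^4}{(1+s)^2},\qquad cs^{2/3}\le1-I(s)\le9s^{2/3}.
$$
*In particular, $I(0)=1$ and $I(1)=0$.*

**Corollary 1 (Critical exponents).** *For $1<a<\infty$, we have $1<\rho^*(a)<\infty$. Moreover,*
$$
\rho^*(a)\asymp(a-1)^{-2}\quad\text{as }a\downarrow1,\qquad \rho^*(a)-1\asymp a^{-1/3}\quad\text{as }a\to\infty .
$$

**Remark 3 (The price of an unknown LRV).** If $\sigma$ is known, the boundary is $\rho=1$ for every $a>0$. Indeed, (6) and (7) below show that $\max_jD_j^2/\sigma^2$ attains it, and the first paragraph of Section A.4 gives the lower bound. So $\rho^*(a)$ is exactly the factor lost by not knowing the LRV.

## 5 Discussion

### 5.1 Comparison with the LSN statistic

**Proposition 2 (Loss of the LSN tests).** *Let $d\to\infty$ and $n/d\to\infty$, and let the noise be independent $N(0,1)$. Use any deterministic critical values whose null rejection probability is at most $\alpha<1$. In each case below, there are means with a $2d$-isolated CP satisfying $d\Delta^2/4=\mathcal E_n$ for which the stated conclusion holds.*

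*(i) If $\mathcal E_n=o(\ell^2)$, the power of $T_n^{\max}$ is at most $\alpha+o(1)$. Three CPs suffice.*

*(ii) If $\mathcal E_n=o(n/d)$, the power of $T_n^{\rm mean}$ tends to zero.*

Part (ii) uses many very large changes away from the isolated one. Table 1 collects the results.

**Table 1.** Energy needed for uniform consistency when $a>1$.

| Test | Energy |
|---|---|
| Best test, known LRV | $(1+o(1))\,\ell$ |
| Best test, unknown LRV | $(\rho^*(a)+o(1))\,\ell$ |
| Width-normalized test | order $\ell$ |
| $T_n^{\max}$ | at least order $\ell^2$ |
| $T_n^{\rm mean}$ | at least order $e^\ell=n/d$ |

### 5.2 Scope

The lower bounds in Theorems 1 and 3 are minimax statements. Their least favorable noises depend on $n$, and their means have a growing number of CPs. They do not contradict results for a fixed noise and a fixed $\epsilon$. Nor do they exclude shorter windows under further assumptions, such as independence or a bounded number of CPs.

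The test in Theorem 3(i) uses $\eta$ and serves only to identify the constant. All our thresholds are asymptotic, and we do not study finite-sample calibration.

## 6 Conclusion

Under a quantitative invariance principle with unknown LRV, the guarantee that one isolated change suffices extends down to windows of length $\pi^{-2}\eta^2\log(n/d)$, and no further. Above this length, not knowing the LRV costs only the constant factor $\rho^*(a)$. Two questions remain open: a closed form for $I$, and the energy needed when $a=1$.

## Appendix A. Proofs of theorems

We use Proposition 1 and Corollary 1 freely. Their proofs in Appendix B do not depend on this appendix.

### A.1 Preliminaries and proof of Theorem 1

A stationary sequence of the form
$$
Z_i=\sigma\{W(i)-W(i-1)\}+e_i-e_{i-1},\qquad|e_i|\le\sigma\eta/2, \tag{4}
$$
is centered and has LRV $\sigma^2$. It belongs to $\mathcal N_n(\sigma)$ even if $\gamma_n=0$.

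For a standard Brownian bridge $\beta$, the two series for the Kolmogorov distribution give
$$
\mathsf P(\|\beta\|_\infty>x)\le2e^{-2x^2}\ \ (x>0),\qquad \mathsf P(\|\beta\|_\infty\le x)\ge e^{-\pi^2/(8x^2)}\ \ (0<x\le2). \tag{5}
$$

Put $\nu_n=2\sqrt{\log n}/\eta\to0$. Apply (5) on each unit interval. For every noise in $\mathcal N_n(\sigma)$, the event
$$
G=\{\operatorname{osc}_{[0,n]}(S_Z-\sigma W)\le(1+\nu_n)\sigma\eta\}
$$
then has probability at least $1-\gamma_n-2/n$. All estimates based on $G$ are therefore uniform over the hypotheses.

Both of our tests use (1) with $K\asymp\ell$, $Kb\le d-b$ and $Kb\sim d$. There are $O(\ell e^\ell)$ windows. Let $N_j\sim N(0,1)$ be (1) computed from $W$. If $a>0$, then on $G$ the noise contributes $N_j+o(1)$ to $D_j/\sigma$, uniformly in $j$. A union bound gives
$$
\max_jD_j^2\le\{2+o_p(1)\}\sigma^2\ell\quad\text{under }H_0. \tag{6}
$$

Under the alternative, let $j^*b$ be the grid point nearest to the isolated CP $k$. Window $j^*$ lies in $[k-d,k+d]$, and $S_\mu$ is affine on all but at most one of its blocks. The mean contributes $\Delta(Kb-|j^*b-k|)/\sqrt{2Kb}$ to $D_{j^*}$. Hence, if $\mathcal E\to\infty$,
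$$
D_{j^*}^2\ge\{2-o_p(1)\}\sigma^2\mathcal E\quad\text{under }H_1(\mathcal E). \tag{7}
$$

Increasing $\eta$ enlarges both hypotheses, and $\rho^*(a)\to1$ as $a\to\infty$. It therefore suffices to prove Theorems 2 and 3(i) for finite $a$.

*Proof of Theorem 1.* Fix $\theta\in(\sqrt a,1)$ and put $\Delta=(1-\theta)\eta/d$. Choose $\sigma$ so that $d\Delta^2/(4\sigma^2)=\mathcal E_n$.

Let $W$ be a two-sided Brownian motion. Cut the line into cells of length $2d$, with an independent uniform integer phase. Cut every cell in the same way into pieces of integer lengths between $h$ and $2h$. Call a cell *quiet* if $W$ stays within $\theta\eta/2$ of its chord there. Define a continuous function $F$ cell by cell.

- On a quiet cell, $F$ is the chord plus the tent with slopes $-\Delta/2$ and $\Delta/2$ on the two halves.
- On any other cell, $F$ is the linear interpolant of $W$ on the pieces, provided this is within $\eta/2$ of $W$.
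- On the remaining *exceptional* cells, $F=W$.

The tent has height $(1-\theta)\eta/2$, so $|F-W|\le\eta/2$ everywhere. Let $\mu_i=F(i)-F(i-1)$ and $X_i=\mu_i+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,1)$ and independent of $\mu$. By (4), $X$ is itself a noise in $\mathcal N_n(\sqrt{1+\sigma^2})$. So its law belongs to $H_0$.

By (5), an exceptional cell meets $[0,n]$ with probability at most $2(n+4d)e^{-\eta^2/(4h)}\to0$. By (5) with $x=\min\{2,\theta\eta/\sqrt{8d}\}$, each cell is quiet with probability at least $\exp\{-(a/\theta^2+o(1))\ell\}$. At least $e^\ell/2-2$ independent cells lie in $[0,n]$, so one of them is quiet with probability tending to one.

Thus, with probability $1-o(1)$, the conditional law of $X$ given $\mu$ belongs to the restricted alternative. Every test therefore has risk at least $\mathsf E\phi(X)+\mathsf E\{1-\phi(X)\}-o(1)=1-o(1)$. ∎

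### A.2 Proof of Theorem 2

Let $p(x)=\mathsf P\{w(B)\le x\}$ for Brownian motion on $[0,1]$. The least relative entropy of a law concentrated on a set $A$ is $-\log\mathbb W(A)$. Hence $H_t(0)=-\log p(t^{-1/2})$. Since $I(0)=1$, we have $-\log p(x)\sim\pi^2/(2x^2)$ as $x\downarrow0$.

Note that $\eta/\sqrt b\to r:=\pi\sqrt{\kappa/a}$. Consider a block on which $S_\mu$ is affine. On $G$, the quantities $w(S_X)/(\sigma\sqrt b)$ and $w(W)/\sqrt b$ differ by at most $r+o(1)$. The latter variables are independent across blocks, with distribution function $p$.

Under $H_0$ and on $G$, the inequality $\widehat V_j\le\kappa^2\sigma^2$ forces at least $2(1-\kappa)K$ of these variables to be at most $r+2\kappa$. This has probability at most
$$
4^Kp(r+2\kappa)^{2(1-\kappa)K}=e^{-(c_\kappa+o(1))\ell},\qquad c_\kappa=-2\kappa(1-\kappa)\log p(r+2\kappa)-\kappa\log4 .
$$
As $\kappa\downarrow0$, we have $c_\kappa\to a>1$. For small $\kappa$, a union bound therefore gives $\min_j\widehat V_j>\kappa^2\sigma^2$ with probability tending to one. By (6), the size tends to zero.

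For the power, choose $q$ with $p(q)>1-\kappa$. By the law of large numbers, $\widehat V_{j^*}\le(q+r+1)^2\sigma^2$ with probability tending to one. By (7), the constant $C=2(q+r+1)^2/\kappa^2$ suffices. ∎

### A.3 Proof of Theorem 3(i)

The test examines the empirical law of the blocks, in the tradition of Hoeffding (1965).

*Step 1: a discrepancy.* For laws $Q,Q'$ of continuous paths on $[0,t]$ and $r\ge0$, let
$$
\Psi_r(Q,Q')=\min\mathsf E\min\{1,(w(Y-Y')-r)_+\}.
$$
The minimum is over couplings of $Y\sim Q$ and $Y'\sim Q'$. It is attained because the cost is bounded and continuous. Write $sQ$ for the law of $sY$. Composing couplings, and rescaling them, gives
$$
\Psi_{r+r'}(Q,Q'')\le\Psi_r(Q,Q')+\Psi_{r'}(Q',Q''),\qquad \Psi_{sr}(sQ,sQ')\le\Psi_r(Q,Q')\quad(0\le s\le1). \tag{8}
$$

The function $\Psi_r$ is 1-Lipschitz in $r$. Also $\Psi_0$ is dominated by the Kantorovich distance for the metric $\min\{1,2\|\cdot\|_\infty\}$, which metrizes weak convergence. By (8), the map $(s,Q)\mapsto\Psi_{1+s}(Q,s\mathbb W)$ is therefore continuous. It vanishes exactly when $Q$ is the law of a feasible $Y$ in (2). Relative entropy has compact level sets, so $H_t$ is lower semicontinuous in $s$.

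*Step 2: the test.* Fix $\rho'\in(\rho^*(a),\rho)$. Then $\rho'>1$, and $\rho's^2+aI(s)>1$ for all $s\in[0,1]$. At $s=0$ this uses $a>1$. Consider the inequality
$$
\rho's^2+\frac{2a}{\pi^2t}H_t(s)>1 . \tag{9}
$$
The sets of $s$ on which it holds are open, increase along $t=1,2,4,\ldots$, and cover $[0,1]$. By compactness we can fix $t$ such that (9) holds for all $s$.

Take $b=t\eta^2$ and $K=\lfloor d/b\rfloor-1$, so that $2K/\ell\to2a/(\pi^2t)$. Let $\widehat Q_j$ be the empirical law of the $2K$ paths
$$
u\mapsto\eta^{-1}\{S_X(ib+\eta^2u)-S_X(ib)\},\qquad u\in[0,t],
$$
from window $j$. For a small $\delta>0$, reject if there are $j$ and $v>0$ such that
$$
D_j^2>2\rho'\ell v^2\quad\text{and}\quad\Psi_1(v^{-1}\widehat Q_j,\mathbb W)<\delta. \tag{10}
$$

Let $\widehat P_j$ be the empirical law of the corresponding blocks of $W$, each with its chord subtracted. These blocks are independent with the bridge law $\mathbb W^\circ$. They are also independent of $N_j$, which depends only on $W$ at grid points.

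*Step 3: power.* Take $j=j^*$ and $v=\sigma$. By (7), the first inequality in (10) holds with probability tending to one. Since $w$ ignores affine functions, on $G$ we have
$$
\Psi_1(\sigma^{-1}\widehat Q_{j^*},\mathbb W)\le\nu_n+(2K)^{-1}+\Psi_0(\widehat P_{j^*},\mathbb W^\circ)=o_p(1).
$$

*Step 4: size.* Under $H_0$ and on $G$, we have $\Psi_1(\widehat P_j,\sigma^{-1}\widehat Q_j)\le\nu_n$. Suppose (10) holds, and put $s=v/\sigma$ and $x_j=|N_j|/\sqrt{2\ell}$. By (8), for large $n$ the pair $(x_j,\widehat P_j)$ lies in
$$
F_\delta=\{x\ge\sqrt{\rho'}-\delta\}\ \cup\bigcup_{0\le s\le1}\{x\ge s\sqrt{\rho'}-\delta,\ \Psi_{1+s}(Q,s\mathbb W)\le2\delta\}.
$$
The first set covers the case $s>1$. By Step 1 and compactness of $[0,1]$, the sets $F_\delta$ are closed and decrease to $F_0$ as $\delta\downarrow0$.

We now apply Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10). Together with independence, it shows that $(x_j,\widehat P_j)$ satisfies a large deviation principle at speed $\ell$, with the good rate function
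$$
x^2+\frac{2a}{\pi^2t}\mathrm{KL}(Q\,\|\,\mathbb W^\circ),\qquad x\ge0 .
$$
If $\Psi_{1+s}(Q,s\mathbb W)=0$, then $\mathrm{KL}(Q\|\mathbb W^\circ)\ge H_t(s)$, as one sees by adding an independent Gaussian chord. The infimum of the rate function over $F_0$ is attained, so it exceeds one by (9) and $\rho'>1$.

Because the rate function is good, its infimum over $F_\delta$ also exceeds one for small $\delta$. Hence $\mathsf P\{(x_j,\widehat P_j)\in F_\delta\}\le e^{-(1+c)\ell}$ for some $c>0$ and all large $n$. A union bound over the windows completes the proof. ∎

### A.4 Proof of Theorem 3(ii)

We use the classical truncated second moment bound. Let $Q$ have density $f$ with respect to $\mathbb W$. Take $N$ independent paths, all with law $\mathbb W$ except for a uniformly chosen one with law $Q$. For every $A>0$, the total variation distance of their joint law from $\mathbb W^{\otimes N}$ is at most
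$$
Q(f>A)+\sqrt{A/N}. \tag{11}
$$
Indeed, the joint density dominates the average of $f\mathbb 1_{\{f\le A\}}$ over the coordinates. This average has mean $Q(f\le A)$ and variance at most $A/N$. Now let $Q$ be Wiener measure on a cell of length $2d$, shifted by a tent of energy $\rho\ell$. Then $\log f=\rho\ell+O_p(\sqrt\ell)$ under $Q$. With $N=\lfloor n/(2d)\rfloor$, (11) proves the claim for $\rho<1$, even with known $\sigma$. This settles $a=\infty$.

For finite $a$, we need nearly optimal pairs in (2) that can be concatenated without accumulating error.

**Lemma 1 (Tracking).** *Let $0<s<1$ and $\delta,t_0>0$. For each $t\le t_0$ there is a measurable function $Y$ of a Brownian motion $B$ on $[0,t]$ such that $|Y-sB|\le\delta$, $Y(t)=sB(t)$ and $\mathrm{KL}(Y)\le C(s,\delta,t_0)$.*

*Proof.* Let $\Pi_m$ be linear interpolation on $m$ equal intervals, and put $Y_m=B-(1-s)\Pi_mB$. This multiplies $m$ Gaussian increments by $s$ and leaves the bridges between the knots unchanged. So the law of $Y_m$ has density at most $s^{-m}$.

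Let $M$ be the first $m\ge1$ with $\|B-\Pi_mB\|_\infty\le\delta$, and put $Y=Y_M$. Then $Y-sB=(1-s)(B-\Pi_MB)$ has the required properties. By (5), $\mathsf P(M>m)\le2me^{-2m\delta^2/t_0}$, so $\mathsf EM$ is bounded.

Write $p_m=\mathsf P(M=m)$. Given $M=m$, the density of $Y$ is at most $s^{-m}/p_m$. By convexity, and by comparing $p_m$ with the weights $2^{-m}$,
$$
\mathrm{KL}(Y)\le\sum_mp_m\log(s^{-m}/p_m)\le\log(2/s)\,\mathsf EM.\qquad∎
$$

**Lemma 2 (Pinning).** *Let $0<s<1$ and $I'>I(s)$. There are $t>0$ and a pair $(Y,B)$ on $[0,t]$, with $B$ a Brownian motion, such that*
$$
|Y-sB|\le(1+s)/2,\qquad Y(t)=sB(t),\qquad \mathrm{KL}(Y)\le\pi^2I't/2 .
$$

*Proof.* Put $r=(1+s)/2$, and fix $\delta\in(0,1)$ and $t\ge1$. Below, $C$ depends only on $s$ and $\delta$.

By (3), there is a feasible pair on $[0,t]$ with entropy at most $\pi^2I(s)t/2+1$. Replace the chords of its two paths by $s\xi u/\sqrt t$ and $\xi u/\sqrt t$, where $\xi\sim N(0,1)$ is independent. The new pair $(Y_1,B_1)$ is feasible, $Y_1-sB_1$ vanishes at both ends, and the entropy has grown by at most $\log(1/s)$.

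By feasibility and rounding, there is an affine function $g$ with $|Y_1-sB_1+g|\le r+\delta$ whose end values $\zeta=(\zeta_1,\zeta_2)$ lie in $\delta\mathbb Z$. Necessarily $|\zeta_i|\le r+\delta\le2$. So $\zeta$ can be chosen measurably from a set of at most $C$ values.

Attach an independent unit-length pair from Lemma 1 at each end. This gives $(Y^\circ,B)$ on $[0,t+2]$ with $\mathrm{KL}(Y^\circ)\le\pi^2I(s)t/2+C$. Let $g_\zeta$ be piecewise linear with values $0,\zeta_1,\zeta_2,0$ at $0,1,t+1,t+2$, and put $Y=Y^\circ+g_\zeta$. Then $|Y-sB|\le r+2\delta$, and $Y-sB$ vanishes at both ends.

Conditioning on $\zeta$ raises the average relative entropy of $Y^\circ$ by at most the Shannon entropy of $\zeta$. Convexity and the Cameron–Martin formula therefore give
$$
\mathrm{KL}(Y)\le\mathrm{KL}(Y^\circ)+C+\mathsf E\int g_\zeta'\,dY^\circ+\frac12\mathsf E\int(g_\zeta')^2 .
$$
The three slopes of $g_\zeta$ are at most $2$, $4/t$ and $2$ in absolute value. The three corresponding increments of $Y^\circ$ equal those of $sB$. So the last two terms are bounded, and $\mathrm{KL}(Y)\le\pi^2I(s)t/2+C$.

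Finally, rescale space by $\lambda=r/(r+2\delta)$ and time by $\lambda^2$, which preserves entropy. Take $\delta$ small and then $t$ large. ∎

Now let $1\le a<\infty$ and $\rho<\rho^*(a)$. Note that $\rho^*(1)=\infty$ by Proposition 1. Since $\rho^*(a)>1$, we can choose $s\in(0,1)$ and $I'>I(s)$ with $\rho s^2+aI'<1$.

*Step 1: the noise of the alternative.* Rescale the pair in Lemma 2 by $\eta$ in space and $\eta^2$ in time. Concatenate independent copies on blocks of length $b=t\eta^2$, with a uniform real phase. We obtain a two-sided Brownian motion $B$ and a stationary process $e$, equal to $Y-sB$ on each block. It satisfies $|e|\le(1+s)\eta/2$ and vanishes at block ends.

Let $Z$ be the unit increments of $sB+se/(1+s)$. By (4), $Z\in\mathcal N_n(s)$.

*Step 2: the mean.* Everything in this step is independent of Step 1. Put $N=\lfloor n/(4d)\rfloor$, and define $\Delta>0$ by $d\Delta^2/(4s^2)=\rho\ell$. Cut the line into periods of $N$ cells, each cell of length $2d$, with a uniform integer phase. In each period, independently mark one uniformly chosen cell.

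Let $F$ be a continuous process with the following increments. On marked cells they are those of the tent $g$ with slopes $-\Delta/2$ and $\Delta/2$. Elsewhere they are those of $\sqrt{1-s^2}\,B'$, for a new Brownian motion $B'$.

Put $\mu_i=F(i)-F(i-1)$ and $X=\mu+Z$. The interval $[0,n]$ always contains a full period. So the law of $X$ is a mixture of laws in $H_1(\rho\ell)$.

*Step 3: a path close to the data.* A marked cell consists of complete blocks and at most two leftover pieces. Define $\tilde e$ as follows.

- On the complete blocks of a marked cell, $\tilde e=e$.
- On a leftover piece, $\tilde e$ is the error $Y-sB$ from the rescaled Lemma 1, applied to $B$ on that piece with $\delta=(1-s)/2$ and $t_0=t$.
- On unmarked cells, $\tilde e=0$.

Set
$$
\widetilde W=sB+F+\tilde e,\qquad e'=\frac s{1+s}e-\tilde e .
$$
Then $X$ consists of the unit increments of $\widetilde W+e'$. In each of the three cases, $|e'|\le\eta/2$.

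*Step 4: this path is nearly Brownian.* Condition on both phases. Given the marks, the increment paths of $\widetilde W$ on different cells are independent. This holds because each uses only the complete blocks inside its cell and the increments of $B$ and $B'$ on that cell. On an unmarked cell the law is $\mathbb W$.

On a marked cell the path is $Y^\circ+g$, where $Y^\circ=sB+\tilde e$. Let $f^\circ$ and $f$ be the densities of $Y^\circ$ and $Y^\circ+g$. The Cameron–Martin formula gives
$$
\log f(Y^\circ+g)=\log f^\circ(Y^\circ)+\int g'\,dY^\circ+\rho s^2\ell .
$$

The first term is a sum over the pieces of the cell. The complete blocks contribute $2d/b+O(1)$ independent, identically distributed, integrable terms with mean at most $\pi^2I't/2$. The leftover pieces contribute $O_p(1)$, since their entropies are bounded. So the first term is at most $aI'\ell+o_p(\ell)$.

The second term equals $s\int g'\,dB+O(\Delta\eta)=O_p(\sqrt\ell)$. Both estimates are uniform in the phases.

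Apply (11) with $A=e^{c\ell}$, where $\rho s^2+aI'<c<1$. Since $N\sim e^\ell/4$, the path of $\widetilde W$ over a period, averaged over the mark, is within $o(1)$ of $\mathbb W$ in total variation.

*Step 5: the null.* Given the phases, the paths over different periods are independent. Couple each maximally with a Brownian path, using independent randomness and a kernel that depends only on the position of the block grid within the period. Concatenating these paths gives a Brownian motion $W$.

Let $X^0$ be the unit increments of $W+e'$. The construction commutes with integer shifts, so $X^0$ is stationary. By (4), its law belongs to $H_0$, with LRV one.

For large $n$, at most four periods meet $(0,n)$. Hence $X^0_i=X_i$ for all $1\le i\le n$ with probability $1-o(1)$. Every test has risk at least $\mathsf E\phi(X^0)+\mathsf E\{1-\phi(X)\}\ge1-o(1)$. ∎

## Appendix B. Proofs of propositions and the corollary

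### B.1 Proof of Proposition 1

We use three standard facts.

- **(F1)** For a path functional $f$, we have $\mathrm{KL}(Y)\ge\mathsf Ef(Y)-\log\int e^f\,d\mathbb W$.
- **(F2)** If $Y=W+\int\psi\,du$, where $W$ is a Brownian motion in a filtration to which $\psi$ is adapted, then $\mathrm{KL}(Y)\le\frac12\mathsf E\int\psi^2\,du$ (see Lehec, 2013).
- **(F3)** Let $g(z)=-(\pi/\omega)\tan(\pi z/\omega)$ and $v>0$. The equation $dU=vg(U)\,du+\sqrt v\,dW$ has a strong solution confined to $(-\omega/2,\omega/2)$. Its stationary density is $(2/\omega)\cos^2(\pi z/\omega)$, under which $\mathsf Eg(U)^2=\pi^2/\omega^2$.

The process in (F3) is Brownian motion conditioned to stay in an interval. Lifshits and Setterqvist (2015) used it for the pursuit of a Brownian path, and part (a) borrows that idea.

*(a) $I(s)\le(1-s)^4/(1+s)^2$.* For $s=1$, take $Y=B$. Otherwise, let $U$ be the stationary solution in (F3) driven by $B$, with $v=1$ and $\omega=(1+s)/(1-s)$. Then
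$$
Y=sB+(1-s)\{U-U(0)\}=B+(1-s)\int g(U)\,du
$$
is feasible. By (F2), $\mathrm{KL}(Y)\le(1-s)^2\pi^2t/(2\omega^2)$.

*(b) $I(s)\ge c(1-s)^4$.* Let $s<1$. On $[0,t]$ we have $\mathsf Ew(B)=m\sqrt t$ for an absolute constant $m>0$. The functional $w$ is $\sqrt t$-Lipschitz in the Cameron–Martin norm. Gaussian concentration and (F1) give
$$
\mathrm{KL}(Y)\ge\{m\sqrt t-\mathsf Ew(Y)\}_+^2/(2t).
$$
Feasibility gives $\mathsf Ew(Y)\le sm\sqrt t+2$. Take $\sqrt t=4/\{m(1-s)\}$. Then $H_t(s)/t\ge2/t^2$, and the claim follows from (3).

*(c) $I(s)\ge1-9s^{2/3}$.* Let $(Y,B)$ be feasible on $[0,t]$. Replacing the chord of $Y$ by an independent Brownian chord does not increase entropy. We may therefore assume $Y(t)\sim N(0,t)$. The slope $c_0$ attaining $w(Y-sB)$ then satisfies $\mathsf E|c_0|t\le2\sqrt t+2$.

Fix $\delta>0$. Approximate $sB$ by the step function that is reset whenever $sB$ has moved by $\delta$. By orthogonality of martingale increments, the expected number of resets is at most $s^2t/\delta^2$. Put $\omega=1+s+2\delta$. After adding an affine function, we obtain $\varphi$ with
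$$
|Y-\varphi|\le\omega/2,\qquad \mathsf E\,\mathrm{TV}(\varphi)\le s^2t/\delta+2\sqrt t+2,
$$
where TV denotes the total variation of a path.

For a continuous path $y$ starting at zero, let $y=z+k$ be its two-sided Skorokhod decomposition. Thus $|z|\le\omega/2$ and $k(0)=0$. The function $k$ increases only when $z=\omega/2$, and decreases only when $z=-\omega/2$. Let $\Lambda(y)=\mathrm{TV}(k)$. Then
$$
\Lambda(Y)\le\mathrm{TV}(\varphi)+\omega/2. \tag{12}
$$
This is a known minimality property (see Łochowski and Ghomrasni, 2015), and its proof is short. The function $k$ has finitely many alternating monotone runs. At the end of an increasing run, $k=Y-\omega/2\le\varphi$. At the end of a decreasing run, $k\ge\varphi$. Summing over the runs and using $|\varphi(0)|\le\omega/2$ gives (12).

Put $\theta=\pi/(\omega+\delta)$ and $\lambda=\theta\tan(\theta\omega/2)=\theta\cot(\theta\delta/2)\le2/\delta$. Let $\Lambda_u$ be the variation of $k$ up to time $u$. Under $\mathbb W$, Itô's formula shows that $\cos\{\theta z(u)\}\exp(\theta^2u/2-\lambda\Lambda_u)$ is a martingale. Hence
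$$
\int e^{-\lambda\Lambda}\,d\mathbb W\le e^{-\theta^2t/2}/\cos(\theta\omega/2).
$$
Apply (F1) with $f=-\lambda\Lambda$, use (12), and let $t\to\infty$. This gives
$$
I(s)\ge(1+s+3\delta)^{-2}-\frac{4s^2}{\pi^2\delta^2}.
$$
Take $\delta=s^{2/3}$ if $s>0$, and let $\delta\downarrow0$ if $s=0$.

*(d) $I(s)\le1-cs^{2/3}$.* By (a), it suffices to treat small $s>0$. Let $W$ and $B$ be independent Brownian motions, and take $\omega=1$ and $v=1+s^2$. Let $U$ be the stationary solution of
$$
dU=vg(U)\,du+dW-s\,dB,
$$
with an independent initial value. Then $Y=sB+U-U(0)=W+v\int g(U)\,du$ is feasible.

Given the whole path $B$, the process $W$ is still Brownian and $U$ is still adapted. Apply (F2) conditionally on $B$. By the chain rule for relative entropy,
$$
\mathrm{KL}(Y)+\mathcal I(Y;B)\le v^2\pi^2t/2, \tag{13}
$$
where $\mathcal I$ is mutual information. We bound $\mathcal I(Y;B)$ from below by estimating $B$ from $Y$.

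Put $x=s^{2/3}$ and $\widehat B(u)=\max_{[u,u+1/x]}Y$. Then
$$
\big|\widehat B(u)-sB(u)-\{\tfrac12-U(0)\}\big|\le s\max_{[u,u+1/x]}|B-B(u)|+\Big(\tfrac12-\max_{[u,u+1/x]}U\Big). \tag{14}
$$
The first term on the right is $O_p(x)$, because $s/\sqrt x=x$.

For the second term, let $q(z)=2\cos^2(\pi z)$ and $0<y<1$. By the scale-and-speed formula, the mean time for $U$ to reach $[1/2-y,1/2)$ from any starting point is at most
$$
\int_{-1/2}^{1/2-y}\frac2{vq(z)}\int_{-1/2}^zq(z')\,dz'\,dz\le\frac12+\frac1{4y}\le\frac1y .
$$
Here we used that $q$ increases on $(-1/2,0]$, and that $q(z)\ge8(1/2-z)^2$ on $[0,1/2)$. By Markov's inequality, the second term in (14) exceeds $\lambda x$ with probability at most $1/\lambda$, for any $\lambda>0$. So (14) is $O_p(x)$, uniformly in $s$ and $u$.

Let $\xi_1,\xi_2,\ldots$ be the increments of $sB$ over consecutive intervals of length $A/x$. They are independent $N(0,Ax^2)$. By (14), we can fix an absolute constant $A$ so that the corresponding increment of $\widehat B$ has the same sign as $\xi_j$ with probability at least $0.9$.

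Fano's inequality then gives $\mathcal I(Y;\xi_j)\ge1/3$ whenever $(jA+1)/x\le t$. Since the $\xi_j$ are independent,
$$
\mathcal I(Y;B)\ge\sum_j\mathcal I(Y;\xi_j)\ge\frac{xt}{3A}-O(1).
$$
By (13), $I(s)\le(1+s^2)^2-2s^{2/3}/(3\pi^2A)$. This proves (d). ∎

### B.2 Proof of Corollary 1

By Proposition 1,
$$
cs^{2/3}-(a-1)\le1-aI(s)\le9as^{2/3}-(a-1).
$$
The right side is positive only if $s^{2/3}>(a-1)/(9a)$. Hence $\rho^*(a)\le(9a)^3/(a-1)^2$. For $a$ near one, the choice $s^{2/3}=2(a-1)/c$ gives $\rho^*(a)\ge c^3/\{8(a-1)^2\}$.

Next write $u=1-s$. Taking $u=a^{-1/3}$ and using $I(s)\le u^4$ gives
$$
\rho^*(a)\ge(1-a^{-1/3})^{-1}>1+a^{-1/3}.
$$
Conversely, for large $a$ the numerator in (3) is positive only if $u\le1/2$. In that case the ratio is at most
$$
(1-cau^4)(1+6u)\le1+6u-cau^4\le1+Ca^{-1/3}.\qquad∎
$$

### B.3 Proof of Proposition 2

Let $k_0=\lfloor n/2\rfloor$ and $J=[k_0-2d,k_0+2d]$. Let $\mu$ equal $-\Delta/2$ on $(k_0-2d,k_0]$, equal $\Delta/2$ on $(k_0,k_0+2d]$, and vanish elsewhere. Then $S_\mu$ is supported on $J$, and $\operatorname{osc}S_\mu=2\sqrt{d\mathcal E_n}$.

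For $q=2^jd$, let $\mathcal W_j$ be the set of windows that meet $J$ and have $q\le m<2q$. We claim that
$$
\mathsf E\max_{\mathcal W_j}T(k,m)\le C(2^{-j}\mathcal E_n+1). \tag{15}
$$
These windows lie within distance $6q$ of $k_0$. Hence $L^2\le4\cdot2^{-j}\mathcal E_n+\Gamma^2$, where $\Gamma$ is the oscillation of $S_Z/\sqrt q$ over this range. The fourth moment of $\Gamma$ is bounded.

Cut the range into a bounded number of intervals of length $\lfloor q/2\rfloor$. The left half of each window contains one of them, and there $r_{k,m}$ is $S_X$ minus an affine function. Split that interval into five runs of comparable length. On each run, take the inner product of $S_X$ with the unit-norm quadratic orthogonal polynomial.

These five variables are independent Gaussians with variances at least $cq^2$. The sum of their squares is at most $16q^2V$. After division by $q$ they have a bounded joint density, whatever their means. Therefore $\mathsf P(\min_{\mathcal W_j}V\le y)\le Cy^{5/2}$, and $\mathsf E(\min_{\mathcal W_j}V)^{-2}\le C$. The Cauchy–Schwarz inequality gives (15).

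*(i)* Summing (15) over the $O(\ell)$ values of $j$ shows that the maximum over all windows meeting $J$ is $O_p(\mathcal E_n+\ell)=o_p(\ell^2)$. The remaining windows have their null joint law. So it suffices to show that the critical value is at least $c\ell^2$.

Under the null, $2L(k,d)$ is standard normal and independent of $V(k,d)$. Also $V(k,d)\le(\|\beta_1\|_\infty^2+\|\beta_2\|_\infty^2)/4$ for two independent Brownian bridges. By (5), the event $\{4L^2>\ell/2,\ V\le\pi^2/(2\ell)\}$ has probability at least $e^{-\ell/2-o(\ell)}$.

There are $\lfloor e^\ell/2\rfloor$ disjoint windows. So $T_n^{\max}>\ell^2/(4\pi^2)$ with null probability tending to one, which gives the required bound.

*(ii)* Keep $S_\mu$ on $J$. At integers $i\notin J$, set $S_\mu(i)=\lambda^{|i-k_0-1/4|}$. Then subtract a constant everywhere so that $S_\mu(0)=0$, which does not affect the statistics.

Let $\lambda\to\infty$ with $n$ fixed. Every window not contained in $J$ is then dominated by the value at one of its endpoints. Direct calculation gives
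$$
T(k,m)\to\frac{3m^2}{(m-1)(2m-1)},
$$
and this limit is below $2$ for large $d$. Choose $\lambda=\lambda_n$ so that all these statistics are at most $2$ with probability at least $1-1/n$.

The windows inside $J$ have $|k-k_0|\le d$ and belong to $\mathcal W_0\cup\mathcal W_1$. By (15),
$$
T_n^{\rm mean}\le2+O_p\{(\mathcal E_n+1)d/n\}=2+o_p(1).
$$

Under the null, $T(k,d)$ converges in law to a ratio of independent variables with means $1/4$ and $1/12$. By Jensen's inequality, this ratio has mean at least $3$. So for a large fixed $A$, we eventually have $\mathsf E\min\{T(k,d),A\}>2.6$.

These truncated variables are bounded and $2d$-dependent in $k$, so their average has variance $O(d/n)$. Hence $T_n^{\rm mean}>2.5$ with null probability tending to one. The critical value is thus eventually at least $2.5$, and the power tends to zero. ∎
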